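\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\def\bR{{\mathbf{R}}}
\def\bZ{{\mathbf{Z}}}
\def\bE{{\mathbf{E}}}
\def\F{{\cal F}}
\def\N{{\cal N}}
\def\V{{\cal V}}
\def\X{{\cal X}}
\def\Prob{{\rm Prob}}
\def\Erf{{\rm Erf}}
\def\KL{{\rm KL}}
\def\Var{{\rm Var}}
\def\dist{{\rm dist}}
\def\e{{\rm e}}
\def\KG{K_{\rm G}}
\def\KS{K_{\rm SG}}
\def\qed{\hfill$\Box$}

\title{Testing Arbitrary Hypotheses under Sub-Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The affine detectors of \cite{JN} show that two {\sl convex} hypotheses on a mean $\mu\in\bR^d$ are essentially as easy to test under unknown sub-Gaussian noise as under Gaussian noise. We prove that this remains true, up to a factor $d^{o(1)}$ in the sample size, with no assumption on the hypotheses. If $K$ Gaussian observations decide on a collection of hypotheses, of any shape and number, with risk $\epsilon\le1/3$, then $\exp\{O(\sqrt{\ln d}\,\ln\ln d)\}K$ observations yield the same risk under every sub-Gaussian noise, even one that depends on $\mu$ and on the past. The same holds, with no loss of accuracy, for estimating an arbitrary real functional over an arbitrary set.

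Gaussian approximation, as well as any combination of affine detectors, can lose a factor of order $\sqrt d$, and a loss of order $\ln d/\ln\ln d$ is unavoidable. The result is statistical: we do not claim that the tests can be computed efficiently.
\end{abstract}

\section{Introduction}
Our point of departure is the following consequence of the theory of affine detectors developed by Juditsky and Nemirovski \cite[Proposition 3.3]{JN} on the basis of \cite{GJN}:
\begin{quote}
Let $U_1,U_2\subset\bR^d$ be convex compact sets at Euclidean distance $2\Delta$, and let $\omega_1,...,\omega_K$ be i.i.d.\ sub-Gaussian observations with unit sub-Gaussianity matrix and mean $\mu\in U_1\cup U_2$. Then an affine detector finds which set contains $\mu$ with risk at most $\exp\{-K\Delta^2/2\}$. Even when the noise is known to be $\N(0,I_d)$, no test has risk below $\Erf(\sqrt K\Delta)$, where $\Erf$ is the standard normal tail.
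\end{quote}
Thus, for a pair of convex hypotheses, Gaussian noise is nearly least favorable in the nonparametric family of all sub-Gaussian noises. One may ask whether this is a property of convex sets or a property of the noise. Many hypotheses of interest are not convex: a signal is present, a matrix is far from low rank, a norm exceeds a threshold. The general tools we know of for such problems are as follows.
\begin{enumerate}
\item When the hypotheses are unions of $J$ convex sets, pairwise affine detectors can be combined \cite[Section 3.3]{JN} at the price of a factor of order $\ln J$ in the sample size. In high dimension $\ln J$ can well be a power of $d$.
\item One can add $\N(0,I_d)$ noise to the sample mean and treat the sum as a single Gaussian observation. If $\bar\xi,\bar\xi'$ are independent copies of the error of the sample mean, the $\chi^2$-divergence of this sum from $\N(\mu,I_d)$ is $\bE\exp\{\bar\xi^T\bar\xi'\}-1\le(1-K^{-2})^{-d/2}-1$. This works for all hypotheses, at the price of a factor of order $\sqrt d$.
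\item For estimating functionals of prescribed smoothness, and some specific nonsmooth ones, non-Gaussian noise has been handled through Gaussian approximation \cite{Kol} and through Taylor expansions \cite{ZLZ,KL}. These results rely on the structure of the functional.
\end{enumerate}
The main result of this paper, Theorem \ref{main}, says that no structure is needed:
\begin{quote}
{\sl Whatever can be tested, and whatever real quantity can be estimated, from $K$ Gaussian observations can be tested or estimated, with the same risk and the same accuracy, from $d^{o(1)}K$ observations with unknown sub-Gaussian noise.}
\end{quote}
Consequently, every Gaussian upper bound on the sample size is a sub-Gaussian one, and every sub-Gaussian lower bound is a Gaussian one, up to $d^{o(1)}$. This is not a central limit phenomenon, since tests based on the sample mean can lose a factor of order $\sqrt d$.

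The proof is Bayesian. With $K\ll d$ observations the posterior of $\mu$ remains wide in the Euclidean norm. We show that a suitable statistic nevertheless makes all smoothed Lipschitz functions of $\mu$ concentrate, so that one more Gaussian observation cannot separate two non-negligible parts of the posterior. Concentration is gained in rounds. Each round compares $\mu$ with a replica drawn from the posterior, using the fact that the cumulants of $\mu$ are the joint cumulants of {\sl distinct} observations, whatever the noise.\footnote{Several ingredients come from earlier work. Lemma \ref{coupling} is due to van Handel \cite{vH}, who builds on results of Talagrand and J.~Liu, and to Hua, Song and Tudose \cite{HST}. Splitting a measure into concentrated pieces at a controlled entropy cost is a theme of \cite{Aus,Eld}. The concave envelope argument in Lemma \ref{split} goes back to \cite{WW,AGKN}, and Lemma \ref{smooth} uses the Gaussian case of the log-Harnack inequality \cite{Wang}. Step $2^0$ in the proof of Proposition \ref{cumul} is a version of the cumulant expansion of \cite{Bar}, which was developed for Gaussian approximation under a Poincar\'e inequality in \cite{Fat}. Proposition \ref{lower} uses moment matching as in \cite{LNS}.}

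Section \ref{sec:setup} describes the observation schemes and the inference problems. Section \ref{sec:main} states the theorem and two complementary lower bounds. Section \ref{sec:loc} presents the construction behind the theorem. The longer proofs are deferred to the appendix.

\section{Setup}\label{sec:setup}
\subsection{Observation schemes}
We say that $\omega_1,...,\omega_K\in\bR^d$ are {\sl $\sigma$-sub-Gaussian observations} of a deterministic or random vector $\mu$ if, with $\omega^{t}=(\omega_1,...,\omega_t)$,
\begin{equation}\label{sg}
\bE\left\{\exp\{h^T(\omega_t-\mu)\}\,\big|\,\mu,\omega^{t-1}\right\}\le\exp\{\sigma^2|h|^2/2\}\quad\forall h\in\bR^d,\ t\le K.
\end{equation}
In the {\sl sub-Gaussian scheme}, all that is known about the noise is (\ref{sg}) with $\sigma=1$. Its distribution may depend on $\mu$, on $t$ and on the past. In the {\sl Gaussian scheme}, the $\omega_t$ are i.i.d.\ $\N(\mu,I_d)$. A known sub-Gaussianity matrix $\Theta\succ0$ is reduced to $I_d$ by a linear change of variables.

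\subsection{Inference problems}
An {\sl inference problem} consists of a nonempty set $\X\subset\bR^d\times\bR$ and a tolerance $\delta\ge0$. An unknown pair $(\mu,T)\in\X$ is selected, and we want to recover $T$ from observations of $\mu$. The {\sl risk} of a possibly randomized estimate $\widehat T$ is the supremum of $\Prob\{|\widehat T-T|>\delta\}$ over $(\mu,T)\in\X$ and over all noises allowed by the scheme. We denote by $\KG(\epsilon)$ and $\KS(\epsilon)$ the smallest $K\ge1$ for which risk $\le\epsilon$ is attainable in the Gaussian and the sub-Gaussian scheme, respectively ($+\infty$ if there is none). There are two basic examples.
\begin{itemize}
\item {\sl Testing.} For any finite or countable collection of sets $U_j\subset\bR^d$, take $\X=\bigcup_jU_j\times\{j\}$ and $\delta=0$. This is the problem of deciding on the hypotheses $\mu\in U_j$.
\item {\sl Estimating a functional.} For any set $X$, map $A:X\to\bR^d$ and function $f:X\to\bR$, take $\X=\{(A(x),f(x)):x\in X\}$. This is the problem of recovering $f(x)$ within accuracy $\delta$ from noisy observations of $A(x)$.
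\end{itemize}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm of vectors and tensors, $\|\cdot\|$ for the spectral norm, and $\|\eta\|_p=(\bE|\eta|^p)^{1/p}$. The letters $c,C$ denote positive absolute constants. $G,G_1,G_2,...$ are standard Gaussian vectors, independent of everything else, and $\gamma_s$ is the distribution of $sG$. We use the entropy inequality
\begin{equation}\label{dv}
\bE_Qf\le\KL(Q\|P)+\ln\bE_P\,\e^f,
\end{equation}
which is an equality for $Q\propto\e^fP$. We also use Gaussian concentration: for 1-Lipschitz $g$, the variable $\eta=g(sG)-\bE g(sG)$ satisfies the first of the relations
\begin{equation}\label{gc}
\bE\,\e^{\tau\eta}\le\e^{\tau^2s^2/2}\ \ \forall\tau\in\bR,\qquad\bE\exp\{\eta^2/(4s^2)\}\le\sqrt2 .
\end{equation}
For any $\eta$, the first relation implies the second by averaging over a Gaussian $\tau$.

\section{Sub-Gaussian versus Gaussian observations}\label{sec:main}
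\subsection{Main result}
\begin{theorem}\label{main}
There is an absolute constant $C$ such that for every $d\ge3$, every inference problem in $\bR^d$ and every $\epsilon\in(0,1/3]$,
$$
\KG(\epsilon)\le\KS(\epsilon)\le\exp\left\{C\sqrt{\ln d}\,\ln\ln d\right\}\KG(\epsilon).
$$
\end{theorem}
The left inequality holds because Gaussian noise is sub-Gaussian. The right one is derived in Appendix \ref{app:main} from the results of Section \ref{sec:loc}. The factor does not depend on $\X$, $\delta$ or $\epsilon$. In particular, it does not depend on the number of hypotheses.

\subsection{Illustration: affine detectors are not enough}
Let $U_1=\{0\}$ and $U_2=\{\mu:|\mu|^2\ge C\sqrt d\}$, with $C$ so large that the $\chi^2$ test gives $\KG(1/3)=1$. Let $K\le\sqrt d/(2C)$, and compare two sub-Gaussian scenarios. In the first, $\mu=0$ and the noise is $\N(0,I_d)$. In the second, there is no noise and $\mu\sim\N(0,I_d/K)$, so that $\mu\in U_2$ with probability $1-o(1)$ as $d\to\infty$. The sample mean has the same distribution in both scenarios. Hence every test based on it has risk at least $1/2-o(1)$. This includes every test assembled from statistics $\sum_t\phi(\omega_t)$ with affine $\phi$, however many are used.

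\subsection{A logarithmic loss is unavoidable}
\begin{proposition}\label{lower}
For all large $d$ there are two hypotheses in $\bR^d$ with $\KG(1/3)=1$ and $\KS(1/3)\ge c\ln d/\ln\ln d$.
\end{proposition}
The proof is in Appendix \ref{app:lower}. The worst-case ratio $\KS/\KG$ is therefore unbounded and of order $d^{o(1)}$. We do not know whether it is polylogarithmic.

\section{Concentrating the posterior}\label{sec:loc}
From now on $d$ exceeds a large absolute constant, and
\begin{equation}\label{par}
L=\lceil\ln d\rceil,\quad n=\lceil\log_2(5L)\rceil,\quad\rho=L^{5n+7},\quad B=50\rho .
\end{equation}
Note that $B\ge L$ and $\ln B\le C(\ln\ln d)^2$.

\subsection{Concentrated distributions}
Let $\F_s$ be the family of functions $F(x)=\bE g(x+sG)$ with 1-Lipschitz $g:\bR^d\to\bR$. These functions are 1-Lipschitz, the family is stable under averaging of shifts, and $\F_{s'}\subset\F_s$ for $s'\ge s$. Bessel's inequality for the Hermite expansion of $\nabla g(x+sG)$ gives
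\begin{equation}\label{der}
|\nabla^{j+1}F(x)|\le\sqrt{j!}\,s^{-j}\quad\forall F\in\F_s,\ j\ge0,\ x\in\bR^d.
\end{equation}
For $D\ge1$, we call a finitely supported distribution $\pi$ on $\bR^d$ {\sl $(s,D)$-concentrated} if for every $F\in\F_s$ there is a real $c_F$ with
$$
\bE_{\mu\sim\pi}\exp\{(F(\mu)-c_F)^2/s^2\}\le\e^D.
$$
We refer to $s$ as the {\sl scale} and to $D$ as the {\sl defect}. The aim is to reduce the defect of the posterior much faster than its scale grows. Two properties of concentrated distributions will be used.

\begin{lemma}\label{smooth}
Let $\mu$ have an $(s,D)$-concentrated distribution, and let $Q$ be the distribution of $(\mu,0)+sG$ in $\bR^m$, $m\ge d$. Then for every distribution $P$ on $\bR^m$,
$$
\KL(P*\gamma_{14s}\|Q*\gamma_{14s})\le\tfrac18\KL(P\|Q)+D.
$$
\end{lemma}

\begin{lemma}\label{split}
An $(s,D)$-concentrated $\pi$ can be written as a finite mixture $\pi=p_*\pi_*+\sum_wp_w\pi_w$ in which $p_*\le\e^{-D}$ and every $\pi_w$ has the following properties: $\pi_w\le\e^{34D}\pi$, and for every $F\in\F_{15s}$ there is a real $c_F$ with $\bE_{\pi_w}\exp\{(F-c_F)^2/(800s^2)\}\le3$.
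\end{lemma}
The proofs are in Appendices \ref{app:smooth} and \ref{app:split}.

\subsection{Comparing distributions via cumulants}
Let $X$ be a random vector, of any dimension, with all moments finite. We call $X$ {\sl $r$-tame} if
\begin{equation}\label{tame}
\|\Phi(X)\|_2\le r^k\sup_x|\nabla^k\Phi(x)|
\end{equation}
whenever $1\le k\le L$ and $\Phi$ is a smooth vector-valued map with bounded $\nabla^k\Phi$ and with $\bE\nabla^j\Phi(X)=0$ for $0\le j<k$. The Poincar\'e inequality $\Var\,g(X)\le r^2\bE|\nabla g(X)|^2$, applied $k$ times, implies (\ref{tame}). An affine image $MX+a$ of an $r$-tame vector is $\|M\|r$-tame.

We denote by $\kappa(X_1,...,X_k)$ the joint cumulant tensor of $X_1,...,X_k$, and set $\kappa_k(X)=\kappa(X,...,X)$.

\begin{proposition}\label{cumul}
If $X,X'$ are $r$-tame vectors in $\bR^d$ and $F\in\F_{2\rho r}$, then
$$
|\bE F(X)-\bE F(X')|\le\sum_{k=1}^L(L^2r)^{1-k}|\kappa_k(X)-\kappa_k(X')|+rd^{-2}.
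$$
\end{proposition}
The proof is in Appendix \ref{app:cumul}.

\subsection{Two explanations of the same observations}
The core of the argument is the next statement. In it, the defect is paid at the small scale $\sigma$ of the noise rather than at the scale $s$.

\begin{proposition}\label{replica}
Let $s/d\le\sigma\le s/L$, and let $(\mu,\omega^L,\mu')$ take finitely many values. Assume that $\omega_1,...,\omega_L$ are $\sigma$-sub-Gaussian observations both of $\mu$ and of $\mu'$, and that the distributions of $\mu$ and $\mu'$ are $(s,D)$-concentrated. Then
$$
\bE\exp\left\{(F(\mu)-F(\mu'))^2/(72\sigma^2)\right\}\le\e^{6D}\quad\forall F\in\F_{Bs}.
$$
\end{proposition}
The proof is in Appendix \ref{app:replica}. We cannot apply Proposition \ref{cumul} directly, since neither the signals nor the noises are tame. Instead, we pass to a tilted joint distribution which solves a variational problem, and extract a Poincar\'e inequality from its second-order optimality condition. To include the noise in this inequality we need the following known fact.

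\begin{lemma}\label{coupling}
{\rm(\cite[Theorem 1.1]{vH} and \cite[Proposition 3.3]{HST})} There is an absolute constant $c_0$ with the following property. Let $\xi$ take finitely many values in $\bR^d$, let $\bE\,\e^{h^T\xi}\le\e^{\sigma^2|h|^2/2}$ for all $h$, and let $s\ge c_0\sigma$. Then there are distributions $q_x$, indexed by the values $x$ of $\xi$, such that $q_x$ has mean $x$ and a log-concave density with respect to $\gamma_s$, and $\bE q_\xi=\gamma_s$.
\end{lemma}
The first cited result says that $\xi$ is dominated by $sG/2$ in the convex order. The second turns such a domination into a martingale coupling of $\xi$ and $sG$ with log-concave conditional densities.

\subsection{One round}
\begin{proposition}\label{round}
Let $s/d\le\sigma\le s/L$, let $\mu$ have an $(s,D)$-concentrated distribution $\pi$, and let $\omega_1,...,\omega_L$ be $\sigma$-sub-Gaussian observations of $\mu$ taking finitely many values. There is a randomized function $W$ of $\omega^L$, with finitely many values, such that $\Prob\{W=*\}\le\e^{-D}$ and, for every value $w\ne*$, the distribution of $\mu$ given $W=w$ is $(Bs,\max\{1,D\sigma^2/s^2\})$-concentrated.
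\end{proposition}
{\bf Proof.} Draw $\mu'$ from the posterior of $\mu$ given $\omega^L$. Then $(\mu',\omega^L)$ is distributed as $(\mu,\omega^L)$, so Proposition \ref{replica} applies. Split $\pi$ by Lemma \ref{split}, and let $W=w$ (possibly $w=*$) with probability $p_w\pi_w(\mu')/\pi(\mu')$.

Given $W=w\ne*$, the vector $\mu'$ has distribution $\pi_w$, and the density of $(\mu,\mu')$ with respect to its unconditional distribution is $\pi_w(\mu')/\pi(\mu')\le\e^{34D}$. Hence for $F\in\F_{Bs}$,
$$
\bE\left\{\e^{(F(\mu)-F(\mu'))^2/(72\sigma^2)}\,\big|\,w\right\}\le\e^{40D},\qquad
\bE\left\{\e^{(F(\mu')-c_F)^2/(800s^2)}\,\big|\,w\right\}\le3.
$$
By $(x+y)^2\le2x^2+2y^2$ and the Cauchy and Jensen inequalities,
$$
\ln\bE\left\{\e^{(F(\mu)-c_F)^2/(Bs)^2}\,\big|\,w\right\}\le\frac{144\sigma^2}{B^2s^2}\cdot40D+\frac{1600\ln3}{B^2}\le\max\{1,D\sigma^2/s^2\}.\eqno{\Box}
$$

Start at scale $B\sigma$. The $j$-th round multiplies the scale by $B$ and divides the defect by $B^{2j}$. A defect of order $d$ is therefore removed in about $\sqrt{\ln d/\ln B}$ rounds, during which the scale grows by $\exp\{O(\sqrt{\ln d\,\ln B})\}$. This is the origin of the factor in Theorem \ref{main}.

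\appendix
\section{Proofs}
\subsection{Proof of Proposition \ref{lower}}\label{app:lower}
Let $m$ be the largest integer with $40\cdot30^mm!\le d$, so that $m\ge c\ln d/\ln\ln d$. Let $p_1$ and $p_2$ put mass $2^{1-m}\binom mj$ at the points $-1+2j/m$, $0\le j\le m$, with $m-j$ odd and even, respectively. Integration against $p_2-p_1$ is a multiple of an $m$-th finite difference. Hence the moments of $p_1,p_2$ of order $<m$ agree, and the $m$-th moment of $p_2$ exceeds that of $p_1$ by $2\,m!/m^m\ge2\e^{-m}$. Let $a$ be the midpoint of the two $m$-th moments, let $f(\mu)=d^{-1}\sum_i\mu_i^m$, and set
$$
U_1=\{\mu\in[-1,1]^d:f(\mu)\le a-\e^{-m}/2\},\qquad U_2=\{\mu\in[-1,1]^d:f(\mu)\ge a+\e^{-m}/2\}.
$$
Given one Gaussian observation, the average of the monic Hermite polynomial of degree $m$ over its entries has mean $f(\mu)$ and variance at most $d^{-1}\sum_j\binom mj^2j!\le4^mm!/d$. Comparing it with $a$ gives risk at most $4(4\e^2)^mm!/d\le0.1$.

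Now draw $\mu\sim p_\chi^{\otimes d}$, $\chi=1,2$. By Chebyshev's inequality, $\mu\in U_\chi$ with probability at least $0.9$. Given $\mu$, let the entries of all observations be independent signs with means $\mu_i$. Then (\ref{sg}) holds with $\sigma=1$ by Hoeffding's lemma. The likelihood is a product over $i$ of polynomials of degree $K$ in $\mu_i$. For $K<m$ the distribution of the observations thus does not depend on $\chi$, and every test has risk at least $0.4$. \qed

\subsection{Proof of Lemma \ref{smooth}}\label{app:smooth}
We may assume $H:=\KL(P\|Q)<\infty$. Let $f$ be the logarithm of the density of $P*\gamma_{14s}$ with respect to $Q*\gamma_{14s}$, and let $A=\{a:\bE\,\e^{f(a+14sG)}\le2\}$. By Markov's inequality, $Q(A)\ge1/2$. For $a\in A$ and any $z$, inequality (\ref{dv}) gives $\bE f(z+14sG)\le\ln2+|z-a|^2/(392s^2)$. So, with $g=\dist(\cdot,A)$,
\begin{equation}\label{harn}
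\KL(P*\gamma_{14s}\|Q*\gamma_{14s})\le\ln2+\bE_Pg^2/(392s^2).
\end{equation}
The function $F(x)=\bE g((x,0)+sG)$ belongs to $\F_s$. Applying (\ref{gc}) conditionally on $\mu$, and then Jensen's inequality, we get
$$
\bE_Q\exp\{(g-c_F)^2/(8s^2)\}\le\sqrt2\,\bE\exp\{(F(\mu)-c_F)^2/(4s^2)\}\le\sqrt2\,\e^{D/4}\le\e^D.
$$
Since $g=0$ on $A$, it follows that $c_F^2\le8s^2(D+\ln2)\le16s^2D$. By (\ref{dv}), $\bE_P(g-c_F)^2\le8s^2(H+D)$. Thus $\bE_Pg^2\le48s^2(H+D)$, and the right-hand side of (\ref{harn}) is at most $\ln2+(H+D)/8\le H/8+D$. \qed

\subsection{Proof of Lemma \ref{split}}\label{app:split}
Put $s_1=\sqrt{197}\,s$, so that $\gamma_{s_1}=\gamma_s*\gamma_{14s}$, and write $\bar\lambda=\lambda*\gamma_{s_1}$. Let $\nu$ be any distribution with $\nu\le\e^D\pi$. It is $(s,2D)$-concentrated.

\paragraph{1$^0$.} On the simplex of distributions $\lambda\ll\nu$, consider the continuous function
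$$
\Xi(\lambda)=2\KL(\bar\lambda\|\bar\nu)-\KL(\lambda\|\nu).
$$
The value of its least concave majorant at $\nu$ is attained by a finite mixture $\nu=\sum_wq_w\nu_w$ with $q_w>0$. Since $\nu$ lies in the relative interior of the simplex, there is an affine function $\ell\ge\Xi$ with $\ell(\nu_w)=\Xi(\nu_w)$ for all $w$.

Lemma \ref{smooth} and data processing give $\Xi(\lambda)\le4D-\frac34\KL(\lambda\|\nu)$. As $\sum_wq_w\Xi(\nu_w)\ge\Xi(\nu)=0$, we obtain
\begin{equation}\label{info}
\textstyle\sum_wq_w\KL(\nu_w\|\nu)\le6D.
\end{equation}
On the face $\{\lambda\ll\nu_w\}$, the functions $\Xi(\lambda)-\ell(\lambda)$ and $2\KL(\bar\lambda\|\bar\nu_w)-\KL(\lambda\|\nu_w)$ differ by an affine function. Both vanish and are stationary at $\nu_w$, so they coincide. Therefore
\begin{equation}\label{sdpi}
\KL(\bar\lambda\|\bar\nu_w)\le\tfrac12\KL(\lambda\|\nu_w)\quad\forall\lambda\ll\nu_w.
\end{equation}

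\paragraph{2$^0$.} Let $F\in\F_{15s}$, and write $F=\bE g(\cdot+s_1G)$ with 1-Lipschitz $g$. Subtract a constant so that $\bE_{\nu_w}F=0$, and put $\psi(\tau)=\ln\bE_{\nu_w}\e^{\tau F}$. By (\ref{dv}), (\ref{sdpi}) and (\ref{gc}),
$$
\tau\bE_\lambda F=\tau\bE_{\bar\lambda}g\le\tfrac12\KL(\lambda\|\nu_w)+\psi(\tau)+\tau^2s_1^2/2.
$$
Optimizing in $\lambda$ gives $\frac12\psi(2\tau)\le\psi(\tau)+\tau^2s_1^2/2$. Iterating this at $\tau/2,\tau/4,...$ and using $\psi(0)=\psi'(0)=0$, we get $\psi(\tau)\le\tau^2s_1^2/2$. By (\ref{gc}),
\begin{equation}\label{piece}
\bE_{\nu_w}\exp\{F^2/(800s^2)\}\le\sqrt2.
\end{equation}

\paragraph{3$^0$.} Let $E_w=\{x:\nu_w(x)\le\e^{28D}\nu(x)\}$. The negative part of $\ln(\nu_w/\nu)$ has $\nu_w$-mean at most $1$. So (\ref{info}) and Markov's inequality give $\sum_wq_w\nu_w(E_w)\ge3/4$, and the indices with $\nu_w(E_w)\ge1/2$ have total weight at least $1/2$. For these indices, the pieces $q_w\nu_w|_{E_w}$ together carry at least a quarter of the mass of $\nu$. Each normalized piece is at most $2\e^{29D}\pi\le\e^{34D}\pi$, and it satisfies (\ref{piece}) with $2\sqrt2<3$ in place of $\sqrt2$.

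Start with $\nu=\pi$, remove these pieces, and repeat with the normalized remainder. As long as the remainder has mass at least $\e^{-D}$, its normalization is at most $\e^D\pi$. After finitely many steps its mass falls below $\e^{-D}$. \qed

\subsection{Proof of Proposition \ref{cumul}}\label{app:cumul}
We build an independent noise which makes $X$ almost Gaussian, and then add it to $X+X'$. Generating functions below are formal power series.

A {\sl flattening} of a tensor $M$ of order $k\ge2$ is a matrix obtained by splitting its indices into two nonempty groups. Let $\|M\|_\flat$ be the largest spectral norm of a flattening. For tensors over $\bR^d$ we have $|M|\le\sqrt d\,\|M\|_\flat$. Contraction is denoted by $M[\cdot]$.

\paragraph{1$^0$. Appell polynomials.} Let $X$ be $r$-tame, and let ${\cal K}(h)=\ln\bE\,\e^{h^TX}$. Define symmetric tensors $A_j(x)$ by $\e^{h^Tx-{\cal K}(h)}=\sum_j\langle A_j(x),h^{\otimes j}\rangle/j!$. Then $A_0=1$, $\bE A_j(X)=0$ for $j\ge1$, and $\nabla^i\langle M,A_j\rangle=\frac{j!}{(j-i)!}M[A_{j-i}]$ for symmetric $M$ and $i\le j$. So (\ref{tame}) gives
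\begin{equation}\label{app0}
\|\langle M,A_j(X)\rangle\|_2\le j!\,r^j|M|,\quad j\le L.
\end{equation}
Let $\eta$ be any random vector with finite moments on the same probability space. Differentiating $\ln\bE\,\e^{z^T\eta+h^TX}$ in $z$ at $0$, and then applying (\ref{app0}) for each entry of $\eta$, we obtain
\begin{equation}\label{app1}
\kappa(\eta,\underbrace{X,...,X}_j)=\bE\{\eta\otimes A_j(X)\},\qquad|\bE\{\eta\otimes A_j(X)\}|\le j!\,r^j\|\eta\|_2,\quad j\le L.
\end{equation}
Next, for smooth $\Phi$ with bounded $\nabla^L\Phi$,
\begin{equation}\label{app2}
\Big\|\Phi(X)-\sum_{j<L}\tfrac1{j!}(\bE\nabla^j\Phi(X))[A_j(X)]\Big\|_2\le r^L\sup|\nabla^L\Phi|,
\end{equation}
because all derivatives of order $<L$ of the difference have zero mean. Finally,
\begin{equation}\label{app3}
\|\kappa_k(X)\|_\flat\le(2Lr)^k,\quad2\le k\le L.
\end{equation}
Indeed,
$$
{\cal K}(a+b)-{\cal K}(a)-{\cal K}(b)=\ln\Big(1+\sum_{i,j\ge1}\langle m_{ij},a^{\otimes i}\otimes b^{\otimes j}\rangle\Big),\qquad m_{ij}=\frac{\bE\{A_i(X)\otimes A_j(X)\}}{i!\,j!},
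$$
and by (\ref{app0}) the matrix $m_{ij}$ has spectral norm at most $r^{i+j}$ when $i,j\le L$. Compare the terms of bidegree $(i,j)$, $i+j=k$. The $(i,j)$-flattening of $\kappa_k(X)/(i!j!)$ is a combination, with coefficients in $[-1,1]$, of at most $2^k$ Kronecker products of these matrices, compressed to symmetric tensors. Each product has norm at most $r^k$, and $i!j!\le L^k$. This proves (\ref{app3}).

\paragraph{2$^0$. Comparison with a Gaussian.} Put $R=L^{5n+5}=\rho/L^2$. Let $S$ be a sum of independent $R$-tame vectors $X_0,...,X_n$ in $\bR^d$. We claim that for $v\ge0$ and $F\in\F_\rho$,
\begin{equation}\label{interp}
|\bE F(S)-\bE F(\sqrt vG)|\le\sum_{k=1}^L\rho^{1-k}|\kappa_k(S)-\kappa_k(\sqrt vG)|+d^{-4}.
\end{equation}
Centering the $X_i$ changes $\bE F(S)$ by at most the term with $k=1$, so assume that they are centered. Then $\|X_i\|_2\le R\sqrt d$ by (\ref{tame}). For $S_\theta=\theta S+\sqrt{(1-\theta^2)v}\,G$, $0<\theta<1$, Gaussian integration by parts gives
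$$
\frac{d}{d\theta}\bE F(S_\theta)=\sum_i\bE\{X_i^T\nabla F(S_\theta)\}-\theta\langle vI_d,\bE\nabla^2F(S_\theta)\rangle.
$$
Expand $\Phi(x)=\bE\{\nabla F(S_\theta)|X_i=x\}$ by (\ref{app2}), and use (\ref{app1}) with $\eta=X=X_i$. Since cumulants add over independent summands, the derivative equals
$$
\sum_{j<L}\frac{\theta^j}{j!}\left\langle\kappa_{j+1}(S)-\kappa_{j+1}(\sqrt vG),\,\bE\nabla^{j+1}F(S_\theta)\right\rangle
$$
up to an error which, by (\ref{der}), is at most
$$
(n+1)R\sqrt d\cdot R^L\sqrt{L!}\,\rho^{-L}\le(n+1)R\sqrt d\,L^{-3L/2}\le d^{-4}.
$$
Bounding the sum by (\ref{der}) and integrating in $\theta$ proves (\ref{interp}).

\paragraph{3$^0$. Noise with nearly prescribed cumulants.} We claim the following.
\begin{quote}
{\sl Let $0<\alpha\le1$, and let $M_k$, $2\le k\le L$, be symmetric tensors of order $k$ over $\bR^d$ with $\|M_k\|_\flat\le\alpha r^k$. Put $r'=L^5r$. Then there are a centered $r'$-tame vector $N$ and a number $v\in[0,r'^2]$ such that
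$\|\kappa_k(N)-\kappa_k(\sqrt vG)-M_k\|_\flat\le\alpha^2r'^k$ for $2\le k\le L$.}
\end{quote}
By scaling, take $r=L^{-2}$ and $r'=L^3$. Set
$$
S=G_1+...+G_L,\qquad V=\frac1\alpha\sum_{k=2}^L\frac1{k!}M_k[G_1,...,G_{k-1}],\qquad N=S+\alpha V,\qquad v=L.
$$

We first show that $(S,V)$ is $L$-tame. If $M$ is symmetric of order $k\in[3,L]$, a flattening of $M[G]$ is a matrix Gaussian series $\sum_i g_iP_i$ in which $\|\sum_iP_iP_i^T\|$ and $\|\sum_iP_i^TP_i\|$ are at most $\|M\|_\flat^2$. The tail bound for such series \cite[Theorem 1.5]{Tro} and a union bound give
$$
\Prob\{\|M[G]\|_\flat>x\|M\|_\flat\}\le2Ld^L\e^{-x^2/2}.
$$
So the $L_{4L}$-norm of $\|M[G]\|_\flat$ is at most $CL\|M\|_\flat$. The Jacobian of $M_k[G_1,...,G_{k-1}]$ in one $G_i$ is the contraction of $M_k$ with the other $k-2$ vectors, so we can apply this bound $k-2$ times, conditionally. Hence the spectral norm $\Gamma$ of the Jacobian of $(G_1,...,G_L)\mapsto(S,V)$ satisfies
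$$
\|\Gamma\|_{4L}\le\sqrt L+\sum_{k\ge2}\frac{k-1}{k!}(CL)^{k-2}L^{-2k}\le2\sqrt L.
$$
Pisier's inequality \cite{Pis} gives $\|f(G)-\bE f(G)\|_p\le C\|\nabla f(G)\|_p$ for $2\le p\le4$ and maps $f$ with values in a Euclidean space. Put $1/p_j=1/2-j/(4L)$. For $\Phi$ as in (\ref{tame}), H\"older's inequality then yields
$$
\|\nabla^j\Phi(S,V)\|_{p_j}\le2C\sqrt L\,\|\nabla^{j+1}\Phi(S,V)\|_{p_{j+1}},\quad j<k.
$$
Thus $(S,V)$ is $L$-tame, and $N$ is $2L$-tame.

Now expand $\kappa_k(S+\alpha V)$ by multilinearity. The term without $V$ is $\kappa_k(\sqrt vG)$. Tilting by $\e^{h^TS}$ shifts every $G_i$ by $h$, so
$$
\alpha\,\bE\{V\e^{h^TS}\}/\bE\,\e^{h^TS}=\textstyle\sum_kM_k[h,...,h]/k!.
$$
By (\ref{app1}), each of the $k$ terms with exactly one $V$ therefore equals $M_k/k$. There are at most $2^k$ other terms, and each is a block of $\kappa_k((S,V))$ multiplied by a number in $[0,\alpha^2]$. By (\ref{app3}), their sum has $\|\cdot\|_\flat$-norm at most $\alpha^2(4L^2)^k\le\alpha^2r'^k$. The claim follows.

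\paragraph{4$^0$. Conclusion.} By scaling, let $X,X'$ be $1$-tame, and take them independent. Put $r_i=L^{5i+5}$ and $\alpha_i=\exp\{-2^i\}$. By (\ref{app3}), $\|\kappa_k(X)\|_\flat\le\alpha_0r_0^k$ for $2\le k\le L$. Apply $3^0$ repeatedly, each time with $M_k$ equal to minus the current discrepancy of cumulants. This gives centered $r_i$-tame vectors $N_i$, independent of each other and of $X,X'$, and numbers $v_i\in[0,2r_i^2]$ with
$$
\|\kappa_k(X+N_1+...+N_i)-\kappa_k(\sqrt{v_i}G)\|_\flat\le\alpha_ir_i^k,\quad2\le k\le L.
$$
Stop at $i=n$, where $r_n=R$ and $\alpha_n\le d^{-5}$. With $N=N_1+...+N_n-\bE X$ and $v=v_n$,
$$
\sum_{k=1}^L\rho^{1-k}|\kappa_k(X+N)-\kappa_k(\sqrt vG)|\le L\rho\sqrt d\,d^{-5}\le d^{-4}.
$$
Since $v\le3\rho^2$, a function $F\in\F_{2\rho}$ can be written as $F=\bE F_1(\cdot+\sqrt vG)$ with $F_1\in\F_\rho$. Apply (\ref{interp}) to $S=X+N$ and the function $\bE F_1(\cdot+X')$, and then to $S=X'+N$ and the function $\bE F_1(\cdot+X)$:
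\begin{align*}
|\bE F_1(X+X'+N)-\bE F(X')|&\le2d^{-4},\\
|\bE F_1(X+X'+N)-\bE F(X)|&\le2d^{-4}+\textstyle\sum_{k\le L}\rho^{1-k}|\kappa_k(X)-\kappa_k(X')|.
\end{align*}
Adding these and using $\rho\ge L^2$ completes the proof. \qed

\subsection{Proof of Proposition \ref{replica}}\label{app:replica}
Let $\Lambda_0$ be the distribution of $\zeta=(\mu,\omega^L,\mu')$. Put $\xi_t=\omega_t-\mu$, $\Delta=F(\mu)-F(\mu')$ and $s_1=\sqrt{197}\,s$.

\paragraph{1$^0$. Two channels.} For each $t$ and each value of $(\mu,\omega^{t-1})$, apply Lemma \ref{coupling} to the conditional $\Lambda_0$-distribution of $\xi_t$. This is possible since $s\ge L\sigma$. Denote the resulting $q_{\xi_t}$ by $q(\cdot|\mu,\omega^t)$. Given $\zeta$, draw independently
$$
Y_0=\mu+s_1G,\qquad Y_t\sim q(\cdot|\mu,\omega^t)*\gamma_{14s},\quad1\le t\le L,
$$
and put $Y=(Y_0,...,Y_L)$. This channel $\zeta\mapsto Y$ stays fixed when we change the distribution of $\zeta$. It has three properties.
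\begin{itemize}
\item[(a)] $\bE\{Y_t|\zeta\}=\xi_t$ for $t\ge1$.
\item[(b)] $\Var\{g(Y)|\zeta\}\le197s^2\,\bE\{|\nabla g(Y)|^2|\zeta\}$. Indeed, each $q(\cdot|\mu,\omega^t)$ has Poincar\'e constant at most $s^2$ by the Brascamp--Lieb inequality \cite{BL}. Poincar\'e constants are subadditive under convolution and are preserved under products.
\item[(c)] For $\zeta\sim\Lambda_0$, the distribution of $Y$ is $Q*\gamma_{14s}$, with $Q$ as in Lemma \ref{smooth}. Indeed, given $\mu$, $\omega^{t-1}$ and the earlier outputs, a draw from $q(\cdot|\mu,\omega^t)$ has distribution $\gamma_s$.
\end{itemize}
For $\Lambda\ll\Lambda_0$, let $\Psi(\Lambda)$ be the KL divergence of the distribution of $Y$ under $\Lambda$ from its distribution under $\Lambda_0$. This is a continuous function on a finite-dimensional simplex. By (c), Lemma \ref{smooth} and data processing,
\begin{equation}\label{psi}
0\le\Psi(\Lambda)\le\tfrac18\KL(\Lambda\|\Lambda_0)+D.
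\end{equation}
Define $Y'$ and $\Psi'$ in the same way, with $\mu'$ in place of $\mu$.

\paragraph{2$^0$. An extremal distribution.} Fix $\tau\in\bR$, and let $\Lambda$ maximize
$$
\V(\Lambda)=\tau\bE_\Lambda\Delta+2\Psi(\Lambda)+2\Psi'(\Lambda)-\KL(\Lambda\|\Lambda_0).
$$
Put $H=\KL(\Lambda\|\Lambda_0)$. By the equality case of (\ref{dv}) and by (\ref{psi}),
\begin{equation}\label{val}
\ln\bE_{\Lambda_0}\e^{\tau\Delta}\le\V(\Lambda)\le\tau\bE_\Lambda\Delta+4D-H/2.
\end{equation}
Until the end of $3^0$, all expectations and cumulants are taken under $\Lambda$.

Let $f(\zeta)$ have zero mean. The second derivative of $\theta\mapsto\V((1+\theta f)\Lambda)$ at $0$ equals
$$
2\|\bE\{f|Y\}\|_2^2+2\|\bE\{f|Y'\}\|_2^2-\|f\|_2^2,
$$
and it is nonpositive. So $\|\bE\{f|Y\}\|_2^2\le\frac12\|f\|_2^2$. For a smooth square integrable $g(Y)$, take $f=\bE\{g|\zeta\}-\bE g$. Then
$$
\|f\|_2^2=\bE\{\bE\{f|Y\}(g-\bE g)\}\le\|f\|_2\sqrt{\tfrac12\Var\,g},
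$$
whence $\Var\,\bE\{g|\zeta\}\le\frac12\Var\,g$. Together with (b), this gives
$$
\Var\,g(Y)\le2\,\bE\,\Var\{g(Y)|\zeta\}\le(20s)^2\,\bE|\nabla g(Y)|^2.
$$
Thus $Y$ is $20s$-tame, and so is $Y'$.

\paragraph{3$^0$. The cumulants of $Y_0$ and $Y_0'$ nearly agree.} Let $e_t=\bE\{\xi_t|\mu,\omega^{t-1}\}$. By (\ref{sg}) and (\ref{dv}), the divergence between the conditional distributions of $\xi_t$ given $(\mu,\omega^{t-1})$ under $\Lambda$ and $\Lambda_0$ is at least $|e_t|^2/(2\sigma^2)$. The chain rule for KL then gives
\begin{equation}\label{drift}
\|e_t\|_2\le\sigma\sqrt{2H}.
\end{equation}
For $k\le L$, set $\Omega_k=\kappa(\omega_1+s_1G,...,\omega_k+s_1G)$, with the same $G$ in all arguments. This tensor depends only on the distribution of the observations. Since $\omega_t+s_1G=Y_0+\xi_t$, multilinearity gives
$$
\Omega_k-\kappa_k(Y_0)=\sum_{t=1}^k\kappa(Y_0+\xi_1,...,Y_0+\xi_{t-1},\,\xi_t,\,Y_0,...,Y_0).
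$$
In the $t$-th term we may replace $\xi_i$ by $Y_i$ for all $i<t$. Indeed, a joint cumulant is a polynomial in mixed moments, in each of which every argument occurs at most once. These moments do not change, because given $(\zeta,Y_0)$ the $Y_i$ are independent with means $\xi_i$.

Let $X=(Y_0,...,Y_{t-1})$, which is $20s$-tame. Up to the order of indices, the $t$-th term is now obtained from $\kappa(\xi_t,X,...,X)$ by applying a linear map of norm at most $\sqrt2$ to each of the $k-1$ copies of $X$. The conditional distribution of $X$ given $\zeta$ depends only on $(\mu,\omega^{t-1})$, so
$$
\kappa(\xi_t,X,...,X)=\bE\{\xi_t\otimes A_{k-1}(X)\}=\bE\{e_t\otimes A_{k-1}(X)\}.
$$
By (\ref{app1}) and (\ref{drift}), $|\Omega_k-\kappa_k(Y_0)|\le k!\,(30s)^{k-1}\sigma\sqrt{2H}$. The same bound holds for $Y_0'$, with the same $\Omega_k$. Since $k!\le L^{k-1}$,
\begin{equation}\label{match}
|\kappa_k(Y_0)-\kappa_k(Y'_0)|\le3(30Ls)^{k-1}\sigma\sqrt H,\quad k\le L.
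\end{equation}

\paragraph{4$^0$. Conclusion.} Since $B=50\rho$, we can write $F=\bE F_1(\cdot+s_1G)$ with $F_1\in\F_{40\rho s}$. Then $\bE_\Lambda\Delta=\bE_\Lambda F_1(Y_0)-\bE_\Lambda F_1(Y_0')$. Proposition \ref{cumul} with $r=20s$ and (\ref{match}) give
$$
|\bE_\Lambda\Delta|\le3\sigma\sqrt H\sum_{k\ge1}\Big(\frac3{2L}\Big)^{k-1}+\frac{20s}{d^2}\le4\sigma\sqrt H+\sigma.
$$
Substituting into (\ref{val}) and maximizing over $H$, we get
$$
\ln\bE_{\Lambda_0}\e^{\tau\Delta}\le8\tau^2\sigma^2+|\tau|\sigma+4D\le9\tau^2\sigma^2+5D\quad\forall\tau\in\bR.
$$
Averaging $\bE_{\Lambda_0}\e^{\tau\Delta}$ over $\tau\sim\N(0,(6\sigma)^{-2})$ yields $\bE_{\Lambda_0}\exp\{\Delta^2/(72\sigma^2)\}\le\sqrt2\,\e^{5D}\le\e^{6D}$. \qed

\subsection{Proof of Theorem \ref{main}}\label{app:main}
\paragraph{1$^0$. Reductions.} Let $\KG(\epsilon)$ be finite. Appending zero coordinates, we may assume that $d$ is large. The median of a bounded number of independent Gaussian estimates with risk $1/3$ has risk at most $1/100$, so we may assume $\epsilon\le1/100$.

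Let $\bar K=\KG(\epsilon)$. Multiply $\mu$ by $\sqrt{\bar K}$, and replace each group of $\bar K$ consecutive observations by their sum divided by $\sqrt{\bar K}$. This preserves (\ref{sg}), and in the Gaussian scheme the sum is sufficient. So we may assume that there is an estimate $\widehat T_{\rm G}$ with risk $\le\epsilon$ based on {\sl one} Gaussian observation. Set
$$
J=\lceil\sqrt{\ln d/\ln B}\,\rceil,\qquad\sigma=B^{-J-2},\qquad u=\ln(L/\epsilon).
$$
For large $d$ we have $B^J\le d$ and $2(J+5)\le L$.

Average the sub-Gaussian observations in blocks of length $\lceil2/\sigma^2\rceil$. Round each entry of each average, independently and without bias, to a neighboring point of $\sigma\bZ$. By Hoeffding's lemma, the results satisfy (\ref{sg}) with parameter $\sigma$. We form $1+JL$ such lattice observations $\omega_0,...,\omega_{JL}$. By (\ref{par}), this consumes
$$
(1+JL)\lceil2B^{2J+4}\rceil\le\exp\{C\sqrt{\ln d}\,\ln\ln d\}
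$$
original observations. It remains to show that $\omega_0,...,\omega_{JL}$ admit an estimate with risk $\le\epsilon$.

\paragraph{2$^0$. Passing to a finite Bayesian problem.} A randomized estimate assigns a distribution on $[-\infty,\infty]$ to each of the countably many values of the observations. Such estimates form a convex set which is compact in the product of the weak topologies. For each $(\mu,T)\in\X$ and each admissible distribution of the lattice observations, the probability of error is affine and lower semicontinuous on this set. By the minimax theorem \cite{Fan}, the minimax risk is attained and equals the supremum of the Bayes risks of finitely supported priors.

Fix such a prior, and modify each of its noise distributions as follows. At each step keep finitely many values which carry nearly all the conditional mass, replace the other values by their conditional mean, and set all later noises to zero after a replacement. By Jensen's inequality, (\ref{sg}) is preserved. The total variation error can be made less than $\epsilon/2$. It therefore suffices to obtain Bayes risk $\le\epsilon/2$ when $(\mu,T,\omega_0,...,\omega_{JL})$ takes finitely many values.

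\paragraph{3$^0$. The rounds.} Averaging (\ref{sg}) over a Gaussian $h$ gives $\bE\exp\{|\omega_0-\mu|^2/(4\sigma^2)\}\le\e^d$. Hence the event $|\omega_0-\mu|^2\le4\sigma^2(d+u)$ has probability at least $1-\e^{-u}$. We condition on it from now on, which does not affect (\ref{sg}) for the later observations. Put
$$
s_j=B^{j+1}\sigma,\qquad D_j=u\max\{1,dB^{-j(j+1)}\}.
$$
Given $Z_0=\omega_0$, the distribution of $\mu$ is $(s_0,D_0)$-concentrated: take $c_F=F(\omega_0)$.

Suppose that $j<J$, that $Z_j$ is a randomized function of $\omega_0,...,\omega_{jL}$, and that the distribution of $\mu$ given $Z_j=z$ is $(s_j,D_j)$-concentrated. Given $Z_j=z$, the next $L$ observations still satisfy (\ref{sg}), and $s_j/d\le\sigma\le s_j/L$. Apply Proposition \ref{round} to them. If $W=*$, declare failure. Otherwise set $Z_{j+1}=(Z_j,W)$. The distribution of $\mu$ given $Z_{j+1}$ is then $(s_{j+1},D_{j+1})$-concentrated.

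The total probability of failure is at most $J\e^{-u}$. If there is no failure, the distribution of $\mu$ given $Z_J$ is $(1/B,u)$-concentrated, since $B^{J^2}\ge d$.

\paragraph{4$^0$. The estimate.} Condition on such a value of $Z_J$. Let $a$ be the smallest real with $\Prob\{T\le a\}\ge2\e^{-u}$, and let $b$ be the largest real with $\Prob\{T\ge b\}\ge2\e^{-u}$. Then $\Prob\{T\notin[a,b]\}\le4\e^{-u}$. We output $(a+b)/2$ and claim that $b-a\le2\delta$. Granting this, the Bayes risk is at most $(1+J+4)\e^{-u}\le\epsilon/2$, as required.

Suppose that $b-a>2\delta$. Let $\phi(y)$ be the probability that $\widehat T_{\rm G}(y)\ge(a+b)/2$. For $(\mu,T)\in\X$, we have $\bE\phi(\mu+G)\le\epsilon$ if $T\le a$, and $\bE\phi(\mu+G)\ge1-\epsilon$ if $T\ge b$. Define $g$, $F$ and $q$ by
$$
\Erf(g(x))=\bE\phi(x+G/\sqrt2),\qquad F(x)=\tfrac1{\sqrt2}\,\bE g(x+G/\sqrt2),\qquad\Erf(q)=2\epsilon.
$$
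By the Neyman--Pearson lemma, $g$ is $\sqrt2$-Lipschitz, so $F\in\F_{1/\sqrt2}\subset\F_{1/B}$. Also, $q\ge2$ and $q\ge c\sqrt{\ln(1/\epsilon)}$.

Fix $(\mu,T)\in\X$ with $T\le a$. Then $\bE\,\Erf(g(\mu+G/\sqrt2))\le\epsilon$, so $g(\mu+G/\sqrt2)$ has a median which is at least $q$. Its variance is at most $1$, so its mean is at least $q-1\ge q/2$. Similarly, the mean is at most $-q/2$ when $T\ge b$. The values of $F(\mu)$ on the events $\{T\le a\}$ and $\{T\ge b\}$ thus differ by at least $q/\sqrt2$.

On the other hand, concentration and Markov's inequality show that $|F(\mu)-c_F|\le\sqrt{2u}/B$ outside an event of probability $\e^{-u}$. Each of the two events has probability at least $2\e^{-u}$, so each contains a point where this bound holds. Hence
$$
c\sqrt{\ln(1/\epsilon)}\le q\le4\sqrt{\ln L+\ln(1/\epsilon)}\,/B.
$$
Since $B\ge L$, this is impossible once $d$ exceeds an absolute constant. \qed

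\end{document}
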